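\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Pt}{\mathtt{P}}
\newcommand{\K}{\mathcal{K}}
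\newcommand{\dd}{\mathfrak{d}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Mixing under general degenerate L\'evy noise]{Exponential mixing for stochastic convective Brinkman-Forchheimer and 2D Navier-Stokes equations forced by general L\'evy noise on finitely many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 60G51, 37A25, 47D07, 35Q30}
\keywords{Convective Brinkman-Forchheimer equations, Navier-Stokes equations, degenerate L\'evy noise, exponential mixing, Kolmogorov equation}

\begin{abstract}
We consider the incompressible equations
\[
\d u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\,\d t=\d L
\]
on the torus $\mathbb{T}^d$, $d\in\{2,3\}$, where $L$ is a L\'evy process acting on finitely many Fourier modes. Our non-degeneracy assumption is that the directions in which $L$ diffuses or jumps at infinite rate satisfy a bracket condition, which does not involve the size of the coefficients. The L\'evy measure may be purely atomic.

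For $\beta>0$ and odd $r\geq3$ (with $4\beta\mu>1$ if $r=3$), the transition semigroup is compact on bounded Lipschitz functions and mixes exponentially, uniformly in the initial datum. This holds for every $\alpha\geq0$ and needs no moments of $L$. For the 2D Navier-Stokes equations, four forced directions give exponential mixing at every viscosity, provided that $L$ has an exponential moment and stays small with positive probability. Both mixing results survive the removal of all sufficiently small jumps, which yields examples with compound Poisson kicks of large finite rate.

Mixing in total variation fails in this generality. If $L$ has no Gaussian part and its jumps larger than $a$ have rate $o(|\log a|^{d/2})$, and if $r\le5$ when $d=3$, then the law of the solution from a generic initial datum is singular to the invariant measure at all times.
\end{abstract}

\maketitle

\section{Introduction}

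The convective Brinkman-Forchheimer (CBF) equations are the Navier-Stokes equations with a linear and a superlinear drag. On $\mathbb{T}^d=(\R/2\pi\mathbb{Z})^d$, $d\in\{2,3\}$, their stochastic version (SCBF) reads
\begin{equation}\label{scbf}
\left\{
\begin{aligned}
\d u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\,\d t&=\d L,\\
\nabla\cdot u=0,\qquad u(0)&=x.
\end{aligned}
\right.
\end{equation}
Here $\mu>0$ is the viscosity, $\alpha\geq0$ and $\beta\geq0$ are the Darcy and Forchheimer coefficients, and $r$ is the absorption exponent. The case $\beta=0$ is the Navier-Stokes system. The force $L$ is a L\'evy process with values in a finite-dimensional space of trigonometric polynomials. We ask for which such processes \eqref{scbf} has a single statistical equilibrium, and how fast it is approached, when the number of forced modes is fixed and the dissipation is weak.

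\subsection{Literature survey}
Gautam and Mohan \cite{GM} studied the Kolmogorov equation of the L\'evy driven SCBF system in $\mathrm{L}^2(\HH,\eta)$, where $\eta$ is the invariant measure. They pointed out that the exponential moment estimates on which the Gaussian theory rests are largely unavailable for jump noise, and they replaced them by the coercivity of the absorption term. They assume that $\alpha$ exceeds a constant which blows up as $\mu\to0$ when $r>3$, and that $2\beta\mu\geq1$ when $r=3$. In that regime any two solutions approach each other exponentially, whatever the noise, and this is the source of the uniqueness of $\eta$; see also \cite{Mo}. Outside that regime, uniqueness has to come from the noise.

For Brownian noise, Hairer and Mattingly proved that the 2D Navier-Stokes equations with four forced directions are uniquely ergodic \cite{HM06} and exponentially mixing \cite{HM08} at every viscosity. See \cite{HM11} for a general theory, \cite{RZ} for the tamed 3D equations, and \cite{LXZ} for localized noise. Kuksin, Nersesyan and Shirikyan \cite{KNS} treated bounded degenerate forces built from independent variables with Lipschitz densities.

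For jump noise, the closest result is that of Peng, Zhai and Zhang \cite{PZZ}. They proved uniqueness of the invariant measure for the 2D Navier-Stokes equations forced in four directions by a subordinated Brownian motion. That noise is Gaussian once the subordinator is fixed, and the proof, through equicontinuity of the semigroup, does not give a rate. Other results on degenerate jump noise include \cite{SXX,ZH}. In the theory of kicked fluid equations presented in \cite{KS}, the number of kicked modes grows as the viscosity decreases. For Poisson noise in finite dimensions, see \cite{Ku,NR}.

\subsection{Difficulties and approaches}
A general L\'evy measure has no density, so the sizes of the jumps cannot be perturbed. We perturb their times, as was done for finite-dimensional equations in \cite{CP,NS,Ku}. Three difficulties arise.

First, the resulting variations of the solution must span a dense subspace. This is a statement about solutions of the adjoint equation, which are not adapted. For Brownian motion it is proved through quadratic variations \cite{MP,BM}. Lemma \ref{poly} gives a version for every L\'evy process, using the ideal of polynomials which vanish outside a set of finite L\'evy measure.

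Second, the solution need not be twice differentiable in a jump time, and no estimates on the inverse of a Malliavin matrix are at hand. Like \cite{KNS}, we rely only on density of the range. We then attach to each event a seminorm which measures the failure of the gradient estimate on that event, and show that it vanishes (Proposition \ref{grad}). Only first derivatives are used.

Third, local estimates must be made global without Gaussian-type exponential moments. For the SCBF system we use the pathwise Lipschitz bound given by absorption, as in \cite{GM}, now with a growing exponential. For the Navier-Stokes system we estimate the vorticity of a difference of solutions in $\mathrm{L}^{4/3}$. This gives a Lipschitz constant whose logarithm is linear, rather than quadratic, in the size of the flow (Lemma \ref{nsest}).

\subsection{Novelties and advantages}
The \emph{active space} of $L$ is the sum of the range of its Gaussian covariance and of the smallest subspace outside which its L\'evy measure is finite. Items (1)--(3) below assume that this space is saturating (Definition \ref{sat}). Six directions suffice for the 2D SCBF system, fifteen for the 3D system, and four for the 2D Navier-Stokes system (Lemma \ref{examples}).

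\begin{enumerate}
\item \textbf{SCBF equations without contraction.} Let $\beta>0$ and let $r\geq3$ be odd, with $4\beta\mu>1$ if $r=3$. The transition semigroup is compact on $\Lip_b(\HH)$ and converges exponentially in that norm to a unique invariant measure (Theorem \ref{main1}). No condition is put on $\alpha\geq0$, and no density, symmetry or moment is required of $L$. The mixing statement is of interest mainly for $r\geq5$, since for $r=3$ and $\alpha>0$ the flow is contractive.

\item \textbf{2D Navier-Stokes equations.} Suppose also that $L$ has an exponential moment and stays small with positive probability; the latter holds if $L$ is symmetric. Then, at every viscosity, the invariant measure is unique and attracts initial data of finite enstrophy exponentially fast (Theorem \ref{main2}). Compared with \cite{PZZ}, this removes the conditionally Gaussian structure and gives an exponential rate.

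\item \textbf{Kicks of finite rate.} Both mixing results remain true when all jumps below a sufficiently small size are deleted (Theorem \ref{main3}). This gives exponential mixing for certain compound Poisson kicks in a fixed number of directions. Only the rate of the kicks depends on the viscosity.

\item \textbf{The topology cannot be improved.} Suppose that $L$ has no Gaussian part and that its jumps larger than $a$ have rate $o(|\log a|^{d/2})$. Let $r\le5$ if $d=3$. Then the semigroup is not strong Feller, and the law of the solution from a generic initial datum is singular to the invariant measure at all times (Theorem \ref{sing}). This covers variance-gamma noise in three dimensions.
\end{enumerate}

The mixing rate and the threshold in (3) are not explicit. We do not treat exponents $r$ other than odd integers, or kicks of small rate.

\subsection{Organization of the article}
Section \ref{sec2} fixes the functional setting. Section \ref{sec3} describes the noise and collects pathwise estimates. The gradient estimate is proved in Section \ref{sec4}. Section \ref{sec5} contains the mixing theorems and an application to the Kolmogorov equation. Section \ref{sec6} proves the singularity result.

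\section{Mathematical framework}\label{sec2}

\subsection{Function spaces}
We always work in one of two cases.

\begin{hypothesis}\label{cases}
We have $\mu>0$, $\alpha\geq0$, and one of the following holds.
\begin{itemize}
\item[(CBF)] $d\in\{2,3\}$, $\beta>0$, $r\geq3$ is an odd integer, and $4\beta\mu>1$ if $r=3$.
\item[(NS)] $d=2$, $\beta=0$, and all vector fields have zero mean. In formulas containing $r$ we then put $r=3$.
\end{itemize}
\end{hypothesis}

Let $\mathcal{V}$ be the space of real divergence-free trigonometric polynomials and $\HH$ its closure in $\mathrm{L}^2$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $\mathscr{P}$ be the Leray projection and $\A=-\Delta$ the Stokes operator. The space $\V_s$ has norm $\|u\|_s=\|(\mathrm{I}+\A)^{s/2}u\|$, and $\V=\V_1$. The balls
\[
B_R=\{\|x\|_1\le R\},\qquad \K_R=\{\|x\|_2\le R\}
\]
are always given the metric of $\HH$, in which they are compact. The space $\Lip_b(\HH)$ of bounded Lipschitz functions has norm $\|f\|_{\Lip_b}=\sup|f|+\Lip(f)$.

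\subsection{Bilinear and nonlinear operators}
Put $\B(u,v)=\mathscr{P}(u\cdot\nabla)v$, $\B(u)=\B(u,u)$, $\CC(u)=\mathscr{P}(|u|^{r-1}u)$ and
\[
F(u)=-\mu\A u-\alpha u-\B(u)-\beta\CC(u).
\]
Integration by parts gives, for $g\in\mathcal{V}$,
\begin{equation}\label{en}
\langle F(u),u\rangle\le-\mu\|\nabla u\|^2-\beta\|u\|_{\mathrm{L}^{r+1}}^{r+1},\qquad
|\langle F(u),g\rangle|\le C\|g\|_{\mathrm{C}^2}\big(1+\|u\|^2+\beta\|u\|_{\mathrm{L}^r}^r\big).
\end{equation}
The next inequalities are of a standard type (cf. \cite{GM,HR}).

\begin{lemma}
Let $\xi=u-u'$. In case {\rm(CBF)} there are $c_0>0$ and $\varrho\geq0$ such that
\begin{align}
\langle F(u)-F(u'),\xi\rangle&\le\varrho\|\xi\|^2-c_0\int\big(|\nabla\xi|^2+|u|^{r-1}|\xi|^2\big),\label{mono}\\
(F(u),\A u)&\le\varrho\|\nabla u\|^2-c_0\int\big(|\Delta u|^2+|u|^{r-1}|\nabla u|^2\big).\label{ens}
\end{align}
In case {\rm(NS)},
\begin{equation}\label{nsmono}
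\langle F(u)-F(u'),\xi\rangle\le C\|\nabla u\|^2\|\xi\|^2-\tfrac{\mu}{2}\|\nabla\xi\|^2,\qquad (F(u),\A u)\le-\mu\|\A u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
In case (CBF), Young's inequality gives $c_0,\varrho$ with
\[
sab\le(\mu-2c_0)a^2+\big((\beta-2c_0)s^{r-1}+\varrho\big)b^2\qquad\text{for all }s,a,b\geq0.
\]
Let $\bar u=(u+u')/2$ and $\varsigma=(|u|^{r-1}+|u'|^{r-1})/2\geq|\bar u|^{r-1}$. Then $|\langle\B(u)-\B(u'),\xi\rangle|\le\int|\bar u||\nabla\xi||\xi|$ and $\langle\CC(u)-\CC(u'),\xi\rangle\geq\int\varsigma|\xi|^2$, which give \eqref{mono}. Likewise $|(\B(u),\A u)|\le\int|u||\Delta u||\nabla u|$ and $(\CC(u),\A u)\geq\int|u|^{r-1}|\nabla u|^2$ give \eqref{ens}. Finally, \eqref{nsmono} follows from Ladyzhenskaya's inequality and the identity $(\B(u),\A u)=0$ on $\mathbb{T}^2$.
\end{proof}

\subsection{Saturating spaces}
For $g\in\mathcal{V}$, let $\mathcal{T}_g:\mathcal{V}\to\mathcal{V}$ be the derivative at $g$ of the nonlinearity of highest degree:
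\[
\mathcal{T}_gh=
\begin{cases}
\mathscr{P}\big(|g|^{r-1}h+(r-1)|g|^{r-3}(g\cdot h)g\big)&\text{in case (CBF)},\\
\B(g,h)+\B(h,g)&\text{in case (NS)}.
\end{cases}
\]

\begin{definition}\label{sat}
A subspace $E_0\subset\mathcal{V}$ is \emph{saturating} if the vectors $\mathcal{T}_{g_n}\cdots\mathcal{T}_{g_1}g_0$, with $n\geq1$ and $g_0,\dots,g_n\in E_0$, span a dense subspace of $\HH$.
\end{definition}

\begin{lemma}\label{examples}
\begin{itemize}
\item[(i)] In case {\rm(CBF)}, the span of the modes with wave vectors $|k|\le1$ is saturating. Its dimension is $6$ if $d=2$ and $15$ if $d=3$.
\item[(ii)] In case {\rm(NS)}, let $\mathcal{Z}\subset\mathbb{Z}^2\setminus\{0\}$ be a finite symmetric set which generates $\mathbb{Z}^2$ and contains two vectors of different lengths, for instance $\{\pm(1,0),\pm(1,1)\}$. The span of the modes with $k\in\mathcal{Z}$ is saturating.
\end{itemize}
\end{lemma}

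\begin{proof}
Let $\mathcal{S}$ be the complex span of the vectors in Definition \ref{sat}, and let $\HH_k=\{ae^{ik\cdot y}:a\cdot k=0\}$, where $y\in\mathbb{T}^d$. Since $\mathcal{T}_g$ is polynomial in $g$, the space $\mathcal{S}$ is invariant under $\mathcal{T}_g$ for $g$ in the complexification of $E_0$.

(i) For a real constant $g\neq0$, the operator $\mathcal{T}_g$ is positive definite on each $\HH_k$. Hence $E_0\subset\mathcal{S}$. We proceed by induction on $|k'|_1=\sum_l|k_l'|\geq2$. Write $k'=k\pm e_j$ with $|k|_1=|k'|_1-1$. Choose $l\neq j$ and take $g=(1+se^{\pm iy_j})e_l$. The coefficient of $s$ in $\mathcal{T}_g(ae^{ik\cdot y})$ is
\[
(r-1)\mathscr{P}\big(Ma\,e^{ik'\cdot y}\big),\qquad M=\mathrm{I}+(r-1)e_l\otimes e_l.
\]
Suppose that $b\perp k'$ is orthogonal to $Ma$ for all $a\perp k$. Then $b$ is a multiple of $M^{-1}k$. But $k'\cdot M^{-1}k\geq k\cdot M^{-1}k>0$, so $b=0$. Thus $\HH_k\subset\mathcal{S}$ implies $\HH_{k'}\subset\mathcal{S}$.

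(ii) Let $j\in\mathcal{Z}$ and $0\neq g\in\HH_j$. Then $\mathcal{T}_g$ maps $\HH_k$ onto $\HH_{k+j}$ if $j,k$ are not collinear and $|j|\neq|k|$. By \cite[Proposition 4.4]{HM06}, every nonzero wave vector outside $\mathcal{Z}$ is reached from $\mathcal{Z}$ by such steps. If $k\in\mathcal{Z}$, choose $j\in\mathcal{Z}$ not collinear with $k$. After changing the sign of $j$ if necessary, $|k-j|>|j|$, so $k$ is reached from $k-j$.
\end{proof}

\section{The SCBF system perturbed by degenerate L\'evy noise}\label{sec3}

\subsection{Stochastic setting}
Let $E\subset\mathcal{V}$ be finite-dimensional, and write $|\cdot|$ for the norm of $\HH$ on $E$. Let $L$ be an $E$-valued L\'evy process with drift $b_0$, Gaussian covariance $\Q$ and L\'evy measure $\nu$. For $m\in\N\cup\{\infty\}$ put
\begin{equation}\label{Lm}
L_m(t)=b_0t+\sqrt{\Q}\,\W(t)+\int_0^t\!\!\int_{1/m<|z|\le1}z\,\widetilde\pi(\d s,\d z)+\int_0^t\!\!\int_{|z|>1}z\,\pi(\d s,\d z).
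\end{equation}
Here $\W$ is a standard Wiener process in $E$, $\pi$ is an independent Poisson random measure with intensity $\d t\,\nu(\d z)$, and $\widetilde\pi$ is its compensated version. Then $L=L_\infty$, and almost surely $L_m\to L$ locally uniformly \cite[Theorem 19.2]{Sa}. In particular
\[
L_t^*=\sup_m\sup_{s\le t}|L_m(s)|
\]
is finite and tends to $0$ as $t\to0$.

Let $E_\nu$ be the smallest subspace of $E$ with $\nu(E\setminus E_\nu)<\infty$. The \emph{active space} of $L$ is
\[
E_L=E_\nu+\Ran\Q.
\]

\begin{hypothesis}\label{H1}
The active space $E_L$ is saturating.
\end{hypothesis}

The next assumption is used only in case (NS).

\begin{hypothesis}\label{H2}
There is $\kappa_0>0$ with $\int_{|z|>1}e^{\kappa_0|z|}\nu(\d z)<\infty$. Moreover $\PP\{\sup_{t\le1}|L(t)|\le\e\}>0$ for every $\e>0$.
\end{hypothesis}

\begin{remark}\label{exnoise}
Let $L=\sum_i\ell_ig_i$, where $(g_i)$ is a basis of a saturating space and the $\ell_i$ are independent real L\'evy processes. Hypothesis \ref{H1} holds as soon as no $\ell_i$ is a compound Poisson process with drift. For example, each $\ell_i$ may jump by $\pm e^{-j^2}$ at unit rate for every $j\geq1$.

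The second part of Hypothesis \ref{H2} holds for every symmetric $L$. Indeed, with positive probability the jumps below a small size $a$ contribute little, no larger jump occurs, and $\W$ stays small.
\end{remark}

\subsection{Well-posedness and pathwise estimates}
A \emph{path} is a c\`adl\`ag function $w$ with values in $E$ and $w(0)=0$. For $x\in\HH$ we set $u(t,x,w)=v(t)+w(t)$, where $v=v(\cdot,x,w)$ solves
\begin{equation}\label{veq}
\dot v=F(v+w),\qquad v(0)=x.
\end{equation}
The Galerkin method gives a unique solution in $\mathrm{C}([0,T];\HH)\cap\mathrm{L}^2(0,T;\V)$, which in case (CBF) is also required to lie in $\mathrm{L}^{r+1}((0,T)\times\mathbb{T}^d)$; cf. \cite{Mo,KS}. The a priori estimates below are derived for Fourier-Galerkin approximations and pass to the limit.

The solution is continuous in $x\in\HH$. In case (CBF), \eqref{mono} gives, for every path,
\begin{equation}\label{lip}
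\|u(t,x,w)-u(t,x',w)\|\le e^{\varrho t}\|x-x'\|.
\end{equation}
The formula $\Pt^m_tf(x)=\E f(u(t,x,L_m))$ defines Feller semigroups on $\HH$, and $\Pt_t=\Pt_t^\infty$ is the transition semigroup of \eqref{scbf}.

\begin{lemma}\label{apriori}
Let $T,K,R>0$, and let $w,w'$ be paths bounded by $K$ on $[0,T]$.
\begin{itemize}
\item[(i)] There is $C=C(T,K,R)$ such that, for $x,x'\in B_R$,
\begin{gather}
\sup_{t\le T}\|u(t,x,w)\|_1^2+\int_0^T\big(\|u\|_2^2+\beta\|u\|_{\mathrm{L}^{r+1}}^{r+1}\big)\,\d t\le C,\label{h1}\\
\sup_{t\le T}\|v(t,x,w)-v(t,x',w')\|\le C\big(\|x-x'\|+\|w-w'\|_{\mathrm{L}^{r+1}(0,T)}^{1/2}\big).\label{cont}
\end{gather}
\item[(ii)] For $x\in\HH$ and $t_0>0$, the bound \eqref{h1} holds on $[t_0,T]$ with $C=C(t_0,T,K,\|x\|)$. In case {\rm(CBF)} this constant does not depend on $x$.
\item[(iii)] There are $\tau(K,R)>0$ and $R'(K,R)$ such that $u(t,x,w)\in\K_{R'}$ for $x\in\K_R$ and $t\le T\wedge\tau(K,R)$.
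\end{itemize}
\end{lemma}

\begin{proof}
Test \eqref{veq} with $v=u-w$ and with $\A v=\A u-\A w$. By \eqref{en}, \eqref{ens} and \eqref{nsmono},
\begin{align}
\tfrac12\tfrac{\d}{\d t}\|v\|^2+\mu\|\nabla u\|^2+\beta\|u\|_{\mathrm{L}^{r+1}}^{r+1}&\le C\big(1+\|u\|^2+\beta\|u\|_{\mathrm{L}^r}^r\big),\label{e1}\\
\tfrac12\tfrac{\d}{\d t}\|\nabla v\|^2+c\|\A u\|^2+c\beta\int|u|^{r-1}|\nabla u|^2&\le C\big(1+\|u\|_1^2+\beta\|u\|_{\mathrm{L}^r}^r\big).\label{e2}
\end{align}
Gr\"onwall's inequality gives \eqref{h1}. Multiplying \eqref{e2} by $t-t_0/2$ and integrating gives (ii), with a constant depending on $\|v(t_0/2)\|$. In case (CBF), \eqref{e1} implies $\frac{\d}{\d t}\|v\|^2\le C-c\|v\|^{r+1}$. Hence $\|v(t)\|\le C(1+t^{-1/(r-1)})$ for all $x$.

For \eqref{cont}, write $v-v'=(u-u')-(w-w')$ and use \eqref{en} with \eqref{mono} or \eqref{nsmono}:
\[
\tfrac{\d}{\d t}\|v-v'\|^2\le C\|v-v'\|^2+C|w-w'|\big(1+\beta\|u\|_{\mathrm{L}^r}^r+\beta\|u'\|_{\mathrm{L}^r}^r\big).
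\]
Now apply H\"older's and Gr\"onwall's inequalities. Finally, $\mathrm{H}^2$ is an algebra, so testing \eqref{veq} with $(\mathrm{I}+\A)^2v$ gives $\frac{\d}{\d t}\|v\|_2^2\le C(1+\|v\|_2)^{2r}$. This proves (iii).
\end{proof}

The next lemma replaces \eqref{lip} in case (NS).

\begin{lemma}\label{nsest}
Assume {\rm(NS)} and Hypothesis \ref{H2}. There are $C_1\geq1$, $c>0$ and random variables $M_m\geq1$ with $\sup_m\E e^{cM_m}<\infty$ such that, for all $x,x'\in\V$ and $t\le1$,
\begin{align}
\|\nabla u(t,x,L_m)\|&\le e^{-\mu t/2}\|\nabla x\|+C_1M_m,\label{ns1}\\
\|u(1,x,L_m)-u(1,x',L_m)\|&\le e^{C_1(\|\nabla x\|+M_m)}\|x-x'\|.\label{ns2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{nsmono} and Poincar\'e's inequality, there is $\e_0\in(0,1)$ such that
\begin{equation}\label{small}
(F(v+\ell),\A v)\le-\tfrac{\mu}{2}\|\A v\|^2+C|\ell|^2\qquad\text{for }\ell\in E,\ |\ell|\le\e_0.
\end{equation}
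Let $\sigma_0=0$ and $\sigma_{i+1}=\inf\{t>\sigma_i:|L_m(t)-L_m(\sigma_i)|>\e_0\}$. Put
\[
\Delta_i=L_m(\sigma_i)-L_m(\sigma_{i-1}),\qquad M_m=1+\sum_{0<\sigma_i\le1}|\Delta_i|.
\]
The gaps $\sigma_{i+1}-\sigma_i$ are independent and identically distributed, and $\sigma_1\geq\sigma^*:=\inf\{t:L_t^*>\e_0\}>0$. Thus $\PP\{\sigma_n\le1\}\le e(\E e^{-\sigma^*})^n$. Also $|\Delta_i|\le2$, except when $L$ has a jump $z$ with $|z|>1$ at $\sigma_i$, and then $|\Delta_i|\le1+|z|$. Hypothesis \ref{H2} gives the uniform exponential moment.

On $[\sigma_i,\sigma_{i+1})$ let $\ell=L_m-L_m(\sigma_i)$ and $\tilde v=u-\ell$. Then $\tilde v$ jumps by $\Delta_i$ at $\sigma_i$, and has derivative $F(\tilde v+\ell)$ in between. Put $a=(1+\|\nabla\tilde v\|^2)^{1/2}$ and $b=(1+\|\A\tilde v\|^2)^{1/2}\geq a$. By \eqref{small}, $\dot a\le-\frac{\mu}{2}b+C$ between the jumps. This gives \eqref{ns1} and
\begin{equation}\label{intA}
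\int_0^1\|\A u\|\,\d t\le C\big(\|\nabla x\|+M_m\big).
\end{equation}

Let $u'$ start from $x'$, let $\xi=u'-u$, and let $S=1+\sup_{t\le1}\|\nabla u\|$. By \eqref{nsmono}, $\int_0^{S^{-2}}\|\nabla\xi\|^2\,\d t\le C\|x-x'\|^2$. So $\|\nabla\xi(s)\|\le CS\|x-x'\|$ for some $s\le S^{-2}$. The vorticity $\varpi=\curl\xi$ solves
\[
\partial_t\varpi+u'\cdot\nabla\varpi-\mu\Delta\varpi+\alpha\varpi=-\xi\cdot\nabla\curl u.
\]
The Sobolev and Calder\'on-Zygmund inequalities give $\|\xi\|_{\mathrm{L}^4}\le C\|\varpi\|_{\mathrm{L}^{4/3}}$. Therefore
\[
\tfrac{\d}{\d t}\|\varpi\|_{\mathrm{L}^{4/3}}\le\|\xi\|_{\mathrm{L}^4}\|\A u\|\le C\|\A u\|\,\|\varpi\|_{\mathrm{L}^{4/3}}.
\]
Integrating from $s$ to $1$ and using \eqref{ns1} and \eqref{intA}, we obtain \eqref{ns2}.
\end{proof}

\subsection{Derivatives with respect to the datum and the jump times}\label{secder}
Fix $K',R>0$, $\tau\le\tau(K',R)$, $x\in\K_R$, and a path $w^0$ bounded by $K'$ on $[0,\tau]$. Let $u^0=v^0+w^0$ be the corresponding solution. The function $v^0$ is bounded in $\V_2$ and Lipschitz in $\HH$. It is therefore continuous in $\V_{7/4}\subset\mathrm{L}^\infty$.

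We have $F'(u)^*=-\mu\A+\Lambda(u)$, where
\[
\Lambda(u)\phi=-\alpha\phi+\mathscr{P}\big[(\nabla\phi+\nabla\phi^{\top})u\big]-\beta\CC'(u)\phi.
\]
The map $\Lambda:\mathrm{L}^\infty\to\mathcal{L}(\V;\HH)$ is Lipschitz on bounded sets. By Duhamel's formula and the singular Gr\"onwall lemma, the adjoint equation
\begin{equation}\label{adj}
\dot\phi=-F'(u^0(t))^*\phi,\qquad\phi(\tau)=\psi\in\HH,
\end{equation}
has a unique solution in $\mathrm{C}([0,\tau];\HH)$ with $\|\phi(t)\|+\sqrt{\tau-t}\,\|\phi(t)\|_1\le C\|\psi\|$. On $[0,\tau)$ it is locally Lipschitz in $\V_{-1}$.

Define $J_t\in\mathcal{L}(\HH)$ by $J_t^*\psi=\phi(t)$. Then $J_0$ is compact, and by interpolation $t\mapsto J_t$ is norm continuous on $[0,\tau)$. A perturbation of $\Lambda(u^0(\cdot))$ which is uniformly small in $\mathcal{L}(\V;\HH)$ changes $J_t$ by a uniformly small amount in $\mathcal{L}(\HH)$.

Fix an orthonormal basis $(\varphi_i)$ of $\mathrm{L}^2(0,\tau;E)$ and put $b_i(t)=\int_0^t\sqrt{\Q}\varphi_i\,\d s$. Suppose that $w^0$ has, possibly among others, the jumps $z_1,\dots,z_n$ at times $0<t_1<\dots<t_n<\tau$. For a path $w$ and $h=(h',h'')\in\R^k\times\R^n$ with all $t_j+h_j''\in(0,\tau)$, set
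\begin{align}
w^h&=w+\sum_{i\le k}h_i'b_i+\sum_{j\le n}z_j\big(\mathbf{1}_{[t_j+h_j'',\tau]}-\mathbf{1}_{[t_j,\tau]}\big),\label{shift}\\
\mathcal{G}h&=\sum_{i\le k}h_i'\int_0^\tau J_t\sqrt{\Q}\varphi_i(t)\,\d t+\sum_{j\le n}h_j''J_{t_j}\big[F(u^0(t_j-))-F(u^0(t_j))\big].\label{Gdef}
\end{align}

\begin{lemma}\label{diff}
Let $y,y'\in\K_R$, and let $w,w^h$ be bounded by $K'$. Then $D=u(\tau,y',w^h)-u(\tau,y,w)$ satisfies
\[
\|D\|\le C(K',R,k,n)\big(\|y'-y\|+|h|\big).
\]
As $y,y'\to x$ in $\HH$, $w\to w^0$ uniformly and $h\to0$,
\[
D=J_0(y'-y)+\mathcal{G}h+o\big(\|y'-y\|+|h|\big).
\]
\end{lemma}

\begin{proof}
Let $v=v(\cdot,y,w)$, $v'=v(\cdot,y',w^h)$ and $\xi=v'-v$. Let $\bar J_t$ be defined like $J_t$, with $F'(u^0)$ replaced by $\int_0^1F'(v+w+s\xi)\,\d s$. Pairing the equation for $\xi$ with the corresponding adjoint equation gives
\[
D=\bar J_0(y'-y)+\sum_ih_i'b_i(\tau)+\int_0^\tau\bar J_t\,q(t)\,\d t,\qquad q=F(v'+w^h)-F(v'+w).
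\]
The map $(v,\ell)\mapsto F(v+\ell)-F(v)\in\HH$ is a polynomial in $\ell\in E$. Its coefficients are Lipschitz on bounded subsets of $\V_{7/4}$. Hence $\int\|q\|\le C\int|w^h-w|\le C|h|$, which proves the first claim.

In the stated limit, $v$ and $v'$ tend to $v^0$ uniformly in $\V_{7/4}$, by \eqref{cont} and interpolation. So $\bar J\to J$ uniformly. On the interval between $t_j$ and $t_j+h_j''$,
\[
q=\operatorname{sgn}(h_j'')\big[F(u^0(t_j-))-F(u^0(t_j))\big]+o(1).
\]
Outside these intervals, $q=F'(u^0)\sum_ih_i'b_i+o(|h|)$ uniformly. It remains to observe that, by \eqref{adj},
\[
b_i(\tau)+\int_0^\tau J_tF'(u^0)b_i\,\d t=\int_0^\tau J_t\dot b_i\,\d t.\qedhere
\]
\end{proof}

\section{A gradient estimate for general L\'evy noise}\label{sec4}

\subsection{Polynomial identities along a L\'evy path}
The point of the following lemma is that the exceptional set does not depend on the polynomials. They may therefore depend on the whole path.

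\begin{lemma}\label{poly}
Almost surely, the following statements hold for every open interval $I\subset(0,\infty)$ and every family $(p_t)_{t\in I}$ of real polynomials on $E$ of bounded degree.
\begin{itemize}
\item[(i)] If $t\mapsto p_t$ and $t\mapsto p_t(L(t))$ are continuous, then $p_t(L(t)+g)=p_t(L(t))$ for all $t\in I$ and $g\in E_\nu$.
\item[(ii)] If $t\mapsto p_t$ is locally Lipschitz and $p_t(L(t))=0$ on $I$, then $p_t(L(t)+g)=0$ for all $t\in I$ and $g\in E_L$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\mathcal{I}$ of polynomials $p$ with $\nu\{p\neq0\}<\infty$ is an ideal. Let $Z\subset E$ be its zero set. Since $\mathcal{I}$ is finitely generated, $\nu(E\setminus Z)<\infty$. Every linear form vanishing on $E_\nu$ belongs to $\mathcal{I}$, so $Z\subset E_\nu$. Hence $Z$ spans $E_\nu$.

\medskip\noindent
\textbf{Step 1:} \emph{Almost surely, if $(q_t)_{t\in I}$ is a c\`adl\`ag family of polynomials of degree at most $n$, and $q_{t-}(\Delta L(t))=0$ at every jump time $t\in I$, then $q_t\in\mathcal{I}$ for all $t\in I$.}

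We construct a deterministic decreasing chain of spaces. Let $\mathcal{P}_0$ consist of all polynomials of degree at most $n$, and suppose that $\mathcal{P}_i\not\subset\mathcal{I}$. Let $\delta_z\in\mathcal{P}_i^*$ be evaluation at $z$. Then $\nu\{z:\delta_z\neq0\}=\infty$. The unit sphere of $\mathcal{P}_i^*$ is compact, so it contains a point $\lambda_i$ such that each of the sets
\[
S_{i,l}=\big\{z:\delta_z\neq0,\ \big|\delta_z/|\delta_z|-\lambda_i\big|<1/l\big\},\qquad l\in\N,
\]
has infinite $\nu$-measure. Put $\mathcal{P}_{i+1}=\ker\lambda_i$. The chain ends with a subspace of $\mathcal{I}$.

Almost surely, for all $i$ and $l$, the times of the jumps belonging to $S_{i,l}$ are dense. Suppose that $q_t\in\mathcal{P}_i$ for all $t\in I$. Given $t$, choose $t_l\downarrow t$ with $\Delta L(t_l)\in S_{i,l}$. Then $|\lambda_i(q_{t_l-})|\le|q_{t_l-}|/l$, and so $\lambda_i(q_t)=0$. Thus $q_t\in\mathcal{P}_{i+1}$ for all $t\in I$, and the claim follows by induction.

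\medskip\noindent
\textbf{Step 2:} \emph{Proof of} (i).
Apply Step 1 to $q_t(z)=p_t(L(t)+z)-p_t(L(t))$. It gives $p_t(L(t)+z)=p_t(L(t))$ for every $z\in Z$. So the family $p_t(\cdot+z)$ also satisfies the assumptions of (i). By iteration, $q_t$ vanishes on all finite sums of elements of $Z$. A polynomial vanishing on all non-negative integer combinations of a basis of $E_\nu$ vanishes on $E_\nu$.

\medskip\noindent
\textbf{Step 3:} \emph{Proof of} (ii).
Write $L=\sqrt{\Q}\W+L^1+L^2$, where $L^1$ takes values in $E_\nu$ and $L^2$ is a compound Poisson process with drift. Fix $g\in E_\nu$ and put $\Psi(t,y)=p_t(\sqrt{\Q}y+L^2(t)+g)$. By (i), $\Psi(t,\W(t))=0$ on $I$.

We now use the quadratic variation argument of \cite{MP}. Let $I'\subset I$ be a compact dyadic interval free of jumps of $L^2$. Along dyadic partitions of $I'$,
\[
0=\nabla_y\Psi(t,\W(t))\cdot\Delta\W+O\big(\Delta t+|\Delta\W|^2\big).
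\]
Multiply by $\Delta\W$ and sum. On the almost sure event where the dyadic quadratic covariation of $\W$ equals $t\,\mathrm{I}$, we obtain $\int_{I'}\nabla_y\Psi(t,\W(t))\,\d t=0$. By right continuity, $\nabla_y\Psi(t,\W(t))=0$ for all $t\in I$ and all $g\in E_\nu$.

Taking $g=L^1(t)$ shows that, for $g'\in\Ran\Q$, the family $\partial_{g'}p_t$ again satisfies the assumptions of (ii). By iteration and Taylor's formula, so does $p_t(\cdot+g')$. Applying (i) to this family completes the proof.
\end{proof}

\subsection{Density of the noise variations}
Fix $K,R>0$. Put $K'=3K+1$, fix $\tau\le\tau(K',R)$, and let $R'=R'(K',R)$. Write $\Omega_K=\{L^*_\tau\le K\}$.

Let $n_k$ be the number of jumps of $L$ in $(0,\tau)$ of size larger than $1/k$. For $x\in\K_R$, define $J_t$ on $\Omega_{K'}$ as in Section \ref{secder}, with $w^0=L$. Let $\mathcal{G}_k:\R^{k+n_k}\to\HH$ be the operator \eqref{Gdef} formed with these jumps.

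\begin{proposition}\label{dense}
Assume Hypothesis \ref{H1}. Almost surely on $\Omega_{K'}$, the increasing union $\bigcup_k\Ran\mathcal{G}_k$ is dense in $\HH$.
\end{proposition}

\begin{proof}
Let $\psi$ be orthogonal to this union, and let $\phi$ solve \eqref{adj}. Write $u=v+L$ for the solution starting from $x$. For $h\in\mathcal{V}$, the right derivative of $(\phi(t),h)$ is $-(\phi(t),F'(u(t))h)$. Let $\mathcal{S}$ be the space of all $h\in\mathcal{V}$ for which $(\phi(t),h)$ is constant on $(0,\tau)$.

The first sum in \eqref{Gdef} gives $(\phi(t),g)=0$ for $g\in\Ran\Q$. So $\Ran\Q\subset\mathcal{S}$. The second sum shows that $p_t(L(t))$ has no jumps, where
\[
p_t(\ell)=\big(\phi(t),F(v(t)+\ell)-F(v(t))\big).
\]
By Lemma \ref{poly}(i), $(\phi(t),F'(u(t))g)=0$ for $g\in E_\nu$. Hence $E_L\subset\mathcal{S}$.

Let $h\in\mathcal{S}$ and put $p_t(\ell)=(\phi(t),F'(v(t)+\ell)h)$, so that $p_t(L(t))=0$. Both factors are locally bounded in $\V$ and locally Lipschitz in $\V_{-1}$, so $t\mapsto p_t$ is locally Lipschitz. By Lemma \ref{poly}(ii), $p_t(L(t)+sg)=0$ for all $s\in\R$ and $g\in E_L$. The coefficient of $s^{r-1}$ in case (CBF), or of $s$ in case (NS), gives $(\phi(t),\mathcal{T}_gh)=0$. In particular $\mathcal{T}_gh\in\mathcal{S}$.

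By induction, $\phi(t)$ is orthogonal to all the vectors in Definition \ref{sat}. So $\phi(t)=0$ for $t<\tau$, and $\psi=0$.
\end{proof}

\subsection{The gradient estimate}
Fix $\theta\in(0,1]$. For $f:\K_{R'}\to\mathbb{C}$, let $|f|_0$ be its supremum norm and $|f|_\theta$ its $\theta$-H\"older seminorm. Put
\[
\Pt_t^{m,K}f(x)=\E\big[\mathbf{1}_{\{L_t^*\le K\}}f(u(t,x,L_m))\big].
\]

\begin{proposition}\label{grad}
Assume Hypothesis \ref{H1}. For every $\e>0$ there are $C$ and $m_0<\infty$ such that
\[
\big|\Pt_\tau^{m,K}f(y')-\Pt_\tau^{m,K}f(y)\big|\le\big(\e|f|_\theta+C|f|_0\big)\|y'-y\|^\theta
\]
for all $\theta$-H\"older $f$, all $y,y'\in\K_R$ and all $m_0\le m\le\infty$.
\end{proposition}

\begin{proof}
Fix $x\in\K_R$, and let $\chi$ be a bounded random variable vanishing outside $\Omega_{K'}$. Consider the numbers $\e>0$ for which there are $C$, $m_0$ and a neighbourhood $U$ of $x$ in $\K_R$ such that
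\[
\big|\E\,\chi\big[f(u(\tau,y',L_m))-f(u(\tau,y,L_m))\big]\big|\le\big(\e|f|_\theta+C|f|_0\big)\|y'-y\|^\theta
\]
for all $f$, all $y,y'\in U$ and all $m\geq m_0$. Let $\mathfrak{n}(\chi)$ be their infimum. Then $\mathfrak{n}$ is a seminorm, and by \eqref{cont},
\begin{equation}\label{nL1}
\mathfrak{n}(\chi)\le C\,\E|\chi|.
\end{equation}

\medskip\noindent
\textbf{Step 1:} \emph{Let $k\geq1$, $n\geq0$ and $\mathcal{R}\in\mathcal{L}(\HH;\R^{k+n})$. If $\chi\geq0$ is bounded and vanishes outside $\Omega_K\cap\{n_k=n\}$, then}
\begin{equation}\label{step1}
\mathfrak{n}(\chi)\le\E\big[\chi\,\|J_0+\mathcal{G}_k\mathcal{R}\|_{\mathcal{L}(\HH)}^\theta\big].
\end{equation}

We work on the canonical space of $(\W,\pi)$ over $[0,\tau]$, on the event $\{n_k=n\}$. Let $\vartheta$ consist of the variables $\int_0^\tau(\varphi_i,\d\W)$, $i\le k$, and the $n$ jump times. Let $\omega^\circ$ consist of the remaining part of $\W$, the smaller jumps, and the sizes $z_1,\dots,z_n$. Given $n_k=n$, the vector $\vartheta$ is independent of $\omega^\circ$. It has a smooth positive density on
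\[
O=\R^k\times\{0<t_1<\dots<t_n<\tau\}.
\]
For $m\geq k$, replacing $\vartheta$ by $\vartheta+h$ replaces $L_m$ by the path $L_m^h$ of \eqref{shift}.

The operators $J_0$ and $\mathcal{G}_k$ are uniformly bounded on $\Omega_{K'}\cap\{n_k=n\}$. By this and \eqref{nL1}, both sides of \eqref{step1} are $\mathrm{L}^1$-continuous among variables supported in that event. So we may assume that $\chi=0$ unless $\vartheta$ lies in a compact subset of $O$.

There is then $\delta>0$ such that a shift with $|h|\le2\delta$ keeps $\vartheta$ in a compact subset of $O$ and maps $\{\chi\neq0\}$ into $\Omega_{K'}$. Indeed, $|z_j|\le2K$, the intervals swept by the jump times are disjoint, and $|\sum h_i'b_i|\le1$. Mollifying in $\vartheta$ at scales below $\delta$, we reduce \eqref{step1} to the following situation: $\chi$ has compact support and bounded gradient in $\vartheta$, uniformly in $\omega^\circ$, and shifts with $|h|\le\delta$ map $\{\chi\neq0\}$ into $\Omega_{K'}$.

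For $y,y'$ near $x$, take $h=\mathcal{R}(y'-y)$. The change of variables $\vartheta\mapsto\vartheta+h$ gives
\[
\big|\E\,\chi f(u(\tau,y',L_m))-\E\,\chi f(u(\tau,y',L_m^h))\big|\le C|h|\,|f|_0\le C\|y'-y\|^\theta|f|_0.
\]
Moreover,
\[
\big|\E\,\chi\big[f(u(\tau,y',L_m^h))-f(u(\tau,y,L_m))\big]\big|\le|f|_\theta\,\E\big[\chi\|u(\tau,y',L_m^h)-u(\tau,y,L_m)\|^\theta\big].
\]
By Lemma \ref{diff}, the last norm divided by $\|y'-y\|$ is uniformly bounded. As $y,y'\to x$ and $m\to\infty$, its upper limit is almost surely at most $\|J_0+\mathcal{G}_k\mathcal{R}\|$. Fatou's lemma gives \eqref{step1}.

\medskip\noindent
\textbf{Step 2:} $\mathfrak{n}(\mathbf{1}_{\Omega_K})=0$.

Let $\e>0$, and let $\Pi_k$ be the orthogonal projection onto $\Ran\mathcal{G}_k$. Since $J_0$ is compact, Proposition \ref{dense} gives $\|(\mathrm{I}-\Pi_k)J_0\|\to0$. So, almost surely on $\Omega_K$, there are $k$ and $\mathcal{R}\in\mathcal{L}(\HH;\R^{k+n_k})$ with $\|J_0+\mathcal{G}_k\mathcal{R}\|<\e$.

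The spaces $\mathcal{L}(\HH;\R^l)$ are separable. Hence $\Omega_K$ is, up to a null set, a countable disjoint union of events $A_i$, on each of which one triple $(k,n,\mathcal{R})$ works. By Step 1, $\mathfrak{n}(\mathbf{1}_{A_i})\le\e^\theta\PP(A_i)$. Summing, and using \eqref{nL1} for the tail, we obtain $\mathfrak{n}(\mathbf{1}_{\Omega_K})\le\e^\theta$.

\medskip\noindent
\textbf{Step 3:} \emph{Conclusion.}
By Step 2, the required inequality holds near each point of the compact set $\K_R$. Take a finite subcover, with Lebesgue number $\rho$. Pairs with $\|y-y'\|\geq\rho$ are covered by taking $C\geq2\rho^{-\theta}$.
\end{proof}

\section{Exponential mixing: Main results}\label{sec5}

Throughout this section Hypothesis \ref{H1} holds, and so does Hypothesis \ref{H2} in case (NS).

\subsection{A Doeblin-Fortet inequality}
In case (CBF), let $T>0$ be arbitrary, and put
\[
\mathbb{X}=\HH,\qquad\theta=1,\qquad\dd(x,x')=1\wedge\|x-x'\|.
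\]
In case (NS), let $T=1$. Choose $\kappa\in(0,1]$ with $\sup_m\E e^{4\kappa C_1M_m}<\infty$, and put
\[
\mathbb{X}=\V,\qquad\theta=\frac{\kappa(1-e^{-\mu/2})}{2C_1},\qquad\dd(x,x')=(1\wedge\|x-x'\|)^\theta e^{\kappa(\|\nabla x\|\vee\|\nabla x'\|)}.
\]
Set $[f]=\sup_{x\neq x'}|f(x)-f(x')|/\dd(x,x')$. The complex functions on $\mathbb{X}$ with $[f]<\infty$, modulo constants, form a Banach space $\mathcal{B}$.

By \eqref{lip} and Lemma \ref{nsest}, there are random variables $\Xi_m$ with $\sup_m\E\,\Xi_m^2<\infty$ such that
\begin{equation}\label{Xi}
\dd\big(u(T,x,L_m),u(T,x',L_m)\big)\le\Xi_m\,\dd(x,x')\times
\begin{cases}
1&\text{in case (CBF)},\\
e^{-\theta(\|\nabla x\|\vee\|\nabla x'\|)}&\text{in case (NS)}.
\end{cases}
\end{equation}
In case (NS), put $V(x)=e^{2\kappa\|\nabla x\|}$. Then \eqref{ns1} gives $\Pt_1^mV\le\frac12V+C$, and $\Pt_s^mV\le CV$ for $s\le1$. Therefore, uniformly in $m$,
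\begin{equation}\label{lyap}
\Pt_t^mV\le C\big(2^{-t}V+1\big),\qquad t\geq0.
\end{equation}

\begin{proposition}\label{DF}
For every $\e>0$ there are $C,R$ and $m_0<\infty$ such that
\[
[\Pt_T^mf]\le\e[f]+C\osc_{B_R}f\qquad\text{for all }f\in\mathcal{B},\ m_0\le m\le\infty.
\]
In particular, $\Pt_T$ is compact on $\mathcal{B}$.
\end{proposition}

\begin{proof}
Assume $[f]=1$ and $f(0)=0$. Let $u,u'$ be driven by $L_m$ and start from $x,x'\in\mathbb{X}$. Put $D=f(u(T))-f(u'(T))$.

In case (NS), \eqref{Xi} gives $\E|D|\le\e\,\dd(x,x')$ unless $x$ and $x'$ both lie in a ball $B_{R_0}$, with $R_0=R_0(\e)$. So we may assume that they do. In both cases, \eqref{Xi} gives $\delta>0$ such that $\E|D|\mathbf{1}_A\le\frac{\e}{2}\dd(x,x')$ whenever $\PP(A)\le2\delta$.

Choose $K$ with $\PP\{L_T^*>K/2\}\le\delta$. By Lemma \ref{apriori}, the integral $\int_{T/4}^{T/2}(\|u\|_2^2+\|u'\|_2^2)\,\d t$ is bounded on $\{L_T^*\le K/2\}$, uniformly in $x,x',m$. So there are $R_1$, independent of $x,x',m$, and a deterministic time $s\in[T/4,T/2]$, depending on them, such that
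\[
A=\{u(s),u'(s)\in\K_{R_1}\}\qquad\text{satisfies}\qquad\PP\big(\{L_T^*\le K/2\}\setminus A\big)\le\delta.
\]

Let $\tau=\tau(3K+1,R_1)\wedge(T/2)$. Let $G$ be the event that, on each of $[0,s]$, $[s,s+\tau]$ and $[s+\tau,T]$, the increments from the left endpoint of all the processes \eqref{Lm} are bounded by $K$. Then $G\supset\{L_T^*\le K/2\}$, so
\[
|\E D|\le\tfrac{\e}{2}\dd(x,x')+|\E D\mathbf{1}_{G\cap A}|.
\]
Put $g=\Pt_{T-s-\tau}^{m,K}f$. By independence of increments,
\[
\E D\mathbf{1}_{G\cap A}=\E\Big[\mathbf{1}_{A\cap\{L_s^*\le K\}}\big(\Pt_\tau^{m,K}g(u(s))-\Pt_\tau^{m,K}g(u'(s))\big)\Big].
\]
By Lemma \ref{apriori}(i) and \eqref{lip}, there are $C_2$ and $R$, independent of $s,x,x',m$, with the following properties. On the ball $\K_{R'(3K+1,R_1)}$ we have $|g|_\theta\le C_2$ and $|g|_0\le\osc_{B_R}f$. On $A\cap\{L_s^*\le K\}$ we have $\|u(s)-u'(s)\|^\theta\le C_2\dd(x,x')$. Proposition \ref{grad}, applied with $\e/(2C_2^2)$, gives the inequality.

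Let $(f_n)$ be bounded in $\mathcal{B}$, with $f_n(0)=0$. By the Arzel\`a-Ascoli theorem, a subsequence converges uniformly on every $B_R$. The inequality shows that its image under $\Pt_T$ is a Cauchy sequence in $\mathcal{B}$.
\end{proof}

\subsection{Bringing two solutions together}
In case (CBF) the noise need not be able to stay small. We use instead the contraction caused by a strong force.

\begin{lemma}\label{irr}
For every $\delta>0$ there is $p>0$ with the following property. For all $x,x'\in\mathbb{X}$ there is $n\in\N$ such that
\[
\PP\big\{\dd(u(n,x,L),u(n,x',L))\le\delta\big\}\geq p.
\]
\end{lemma}

\begin{proof}
\textbf{Case (NS).}
By \eqref{lyap}, at all large times both solutions lie in a fixed ball $B_R$ with probability at least $1/2$. By \eqref{small}, a sufficiently long period of sufficiently small noise then brings both into any prescribed ball $B_{\delta'}$. Such a period has positive probability by Hypothesis \ref{H2}.

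\medskip\noindent
\textbf{Case (CBF). Step 1:} \emph{Reduction to a deterministic statement.}
There are $z\in E\setminus\{0\}$ and $K$ such that
\[
\PP\Big\{\sup_{t\le1}|L(t)-ntz|\le K\Big\}>0\qquad\text{for every }n\in\N.
\]
If $\nu=0$, take $z\in\Ran\Q$ and use the Cameron-Martin theorem. Otherwise take $z\neq0$ in the support of $\nu$, and split off the jumps lying within $|z|/2$ of $z$. With positive probability the rest of $L$ is bounded by a fixed constant, while exactly one such jump occurs in each interval $((i-1)/n,i/n]$ and lies within $|z|/(2n)$ of $z$.

By Lemma \ref{apriori}(ii), with positive probability all solutions lie in a fixed ball $B_R$ at time $1$. So it suffices to prove the following. Let $u_n,u_n'$ start in $B_R$ and be driven by the path $ntz+\ell_n(t)$, where $|\ell_n|\le K$. Then $\xi_n=u_n-u_n'$ satisfies $\|\xi_n(1)\|\to0$. We pass to subsequences freely, and write $\iint$ for the integral over $(0,1)\times\mathbb{T}^d$.

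\medskip\noindent
\textbf{Step 2:} \emph{$|u_n|\to\infty$ almost everywhere.}
The function $v_n=u_n-\ell_n$ solves $\dot v_n=F(u_n)+nz$. It satisfies \eqref{e1} and \eqref{e2}, with the additional terms $n(z,v_n)$ and $n(\A z,v_n)$ on the right. For $U_n=n^{-1/r}u_n$, these give
\[
\iint\big(|U_n|^{r+1}+|U_n|^{r-1}|\nabla U_n|^2\big)\le C.
\]
By H\"older's inequality, $G_n=|U_n|^{r-1}U_n$ and $\nabla G_n$ are bounded in $\mathrm{L}^{(r+1)/r}$. Let $U$ and $G$ be weak limits of $U_n$ and $G_n$.

Divide the equation by $n$. Since $r>2$, the limit in the sense of distributions is $\beta\mathscr{P}G=z$. Dividing the energy inequality by $n^{(r+1)/r}$ gives
\[
\beta\limsup_n\iint G_n\cdot U_n\le\iint z\cdot U=\beta\iint G\cdot U.
\]
Hence $\iint(G_n-|U|^{r-1}U)\cdot(U_n-U)\to0$. It follows that $U_n\to U$ in $\mathrm{L}^{r+1}$ and $G=|U|^{r-1}U$.

If $z$ is constant, strict monotonicity shows that $U$ is the nonzero constant with $\beta|U|^{r-1}U=z$. Otherwise $\beta\curl G=\curl z$ is a nonzero trigonometric polynomial, and so is nonzero almost everywhere. On the other hand, $G(t)$ is a Sobolev function for almost every $t$, so $\nabla G=0$ almost everywhere on $\{U=0\}$. In both cases $U\neq0$ almost everywhere, which proves the claim along a subsequence.

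\medskip\noindent
\textbf{Step 3:} \emph{Conclusion.}
By \eqref{mono}, $\iint|u_n|^{r-1}|\xi_n|^2\le C$, and $\xi_n$ is bounded in $\mathrm{L}^\infty(0,1;\HH)\cap\mathrm{L}^2(0,1;\V)$. It is therefore bounded in $\mathrm{L}^{10/3}$. For every $S>0$,
\[
\iint|\xi_n|^2\le CS^{1-r}+C\,\big|\{|u_n|\le S\}\big|^{2/5}.
\]
By Step 2, $\iint|\xi_n|^2\to0$. Finally, \eqref{lip} gives $\|\xi_n(1)\|^2\le e^{2\varrho}\iint|\xi_n|^2$.
\end{proof}

\subsection{The mixing theorems}

\begin{theorem}[SCBF equations]\label{main1}
Assume {\rm(CBF)} and Hypothesis \ref{H1}. Then $\Pt_t$ is compact on $\Lip_b(\HH)$ for every $t>0$. There is a unique invariant probability measure $\eta$, and there are $C,\gamma>0$ such that
\[
\|\Pt_tf-\eta(f)\|_{\Lip_b}\le Ce^{-\gamma t}\|f\|_{\Lip_b}\qquad\text{for all }f\in\Lip_b(\HH),\ t\geq0.
\]
\end{theorem}

\begin{theorem}[2D Navier-Stokes equations]\label{main2}
Assume {\rm(NS)} and Hypotheses \ref{H1} and \ref{H2}. There is a unique invariant probability measure $\eta$ on $\HH$, and the law of $u(t,x,L)$ converges weakly to $\eta$ for every $x\in\HH$. There are $C,\gamma,\kappa>0$ such that
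\[
|\Pt_tf(x)-\eta(f)|\le Ce^{\kappa\|\nabla x\|}e^{-\gamma t}\|f\|_{\Lip_b}\qquad\text{for all }f\in\Lip_b(\HH),\ x\in\V,\ t\geq0.
\]
\end{theorem}

\begin{theorem}[Finite jump rate]\label{main3}
Under the assumptions of Theorem \ref{main1} or Theorem \ref{main2}, there is $m_0<\infty$ such that the conclusions of that theorem, other than compactness, hold for the noise $L_m$ whenever $m\geq m_0$. The constants can be chosen independently of $m$.
\end{theorem}

If $L$ is symmetric and $\Q=0$, then $L_m$ is a compound Poisson process. In the example of Remark \ref{exnoise}, its kicks take only finitely many values.

\begin{proof}[Proof of Theorems \ref{main1}--\ref{main3}]
\textbf{Step 1:} \emph{The spectral radius of $\Pt_1$ on $\mathcal{B}$ is less than one.}
Otherwise, by Proposition \ref{DF}, there is a non-constant $f$ with $[f]<\infty$ and $\Pt_1f=\lambda f+\mathrm{const}$, where $|\lambda|\geq1$. Then, for every $n$,
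\begin{equation}\label{eig}
|f(x)-f(x')|\le\E\big|f(u(n,x,L))-f(u(n,x',L))\big|.
\end{equation}
The oscillation of $f$ on $\mathbb{X}$ is finite. In case (CBF) this holds because $\dd\le1$. In case (NS) it follows from \eqref{eig} and \eqref{lyap} as $n\to\infty$. Apply Lemma \ref{irr} with $\delta=\osc f/(2[f])$. Then \eqref{eig} gives $\osc f\le(1-p/2)\osc f$, a contradiction. Thus $[\Pt_nf]\le Ce^{-\gamma n}[f]$ for some $C,\gamma>0$.

\medskip\noindent
\textbf{Step 2:} \emph{A bound of the same form holds for $\Pt_n^m$, uniformly for large $m$.}
This is a simple case of the perturbation argument of \cite{KL}. Iterating Proposition \ref{DF} with $T=1$ and $\e=1/2$ gives
\[
[\Pt_n^mf]\le2^{-n}[f]+C\sum_{j=0}^{n-1}2^{-(n-1-j)}\osc_{B_R}\Pt_j^mf.
\]
For fixed $j$, we have $\sup_{B_R}|\Pt_j^mf-\Pt_jf|\le o(1)[f]$ as $m\to\infty$. This follows from \eqref{cont} and dominated convergence, together with \eqref{lyap} and the Cauchy-Schwarz inequality in case (NS). By Step 1,
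\[
\osc_{B_R}\Pt_j^mf\le\big(Ce^{-\gamma j}+o(1)\big)[f].
\]
Choosing first $n$ and then $m_0$ large, we get $[\Pt_n^mf]\le\frac12[f]$ for all $m\geq m_0$. By \eqref{Xi}, the operators $\Pt_1^m$ are uniformly bounded on $\mathcal{B}$. The claim follows.

\medskip\noindent
\textbf{Step 3:} \emph{Conclusion.}
Fix $m_0\le m\le\infty$. The laws of $u(t,0,L_m)$, $t\geq1$, are tight in $\HH$. In case (CBF), apply Lemma \ref{apriori}(ii) on $[t-1,t]$; in case (NS), use \eqref{lyap}. The Krylov-Bogoliubov theorem gives an invariant measure $\eta$. In case (NS), $\eta(V)\le C$ by \eqref{lyap} and lower semicontinuity.

For $f\in\Lip_b(\HH)$ we have $[f]\le2\|f\|_{\Lip_b}$, and
\[
|\Pt_n^mf(x)-\eta(f)|\le[\Pt_n^mf]\int\dd(x,x')\,\eta(\d x').
\]
In case (CBF) also $\Lip(\Pt_n^mf)\le[\Pt_n^mf]$. This proves the stated bounds at integer times. The other times are covered by \eqref{lip} or \eqref{lyap}.

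In case (NS), a solution starting in $\HH$ lies in $\V$ at time $1$. So weak convergence holds for every $x\in\HH$, by dominated convergence. In both cases, convergence from every point implies that $\eta$ is unique. Finally, in case (CBF) the space $\mathcal{B}$ is $\Lip_b(\HH)$ modulo constants, so compactness on $\Lip_b(\HH)$ follows from Proposition \ref{DF}.
\end{proof}

\subsection{The Kolmogorov equation and the infinite horizon cost}
As in \cite{GM}, let $\mathcal{N}_2$ be the generator of $\{\Pt_t\}$ in $\mathrm{L}^2(\HH,\eta)$. For $\lambda>0$, the solution of $\lambda\psi_\lambda-\mathcal{N}_2\psi_\lambda=f$ is the discounted cost $\psi_\lambda=\int_0^\infty e^{-\lambda t}\Pt_tf\,\d t$. The pathwise bound \eqref{lip} controls its gradient only for $\lambda>\varrho$. Theorem \ref{main1} does so down to $\lambda=0$.

\begin{corollary}
Under the assumptions of Theorem \ref{main1}, let $f\in\Lip_b(\HH)$. The equation $-\mathcal{N}_2\psi=f-\eta(f)$ has a unique solution $\psi\in\mathrm{D}(\mathcal{N}_2)$ with $\eta(\psi)=0$. It has a version in $\Lip_b(\HH)$ such that, for all $\lambda>0$,
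\[
\Lip(\psi_\lambda)\le\frac{C}{\lambda+\gamma}\|f\|_{\Lip_b},\qquad\big\|\psi_\lambda-\lambda^{-1}\eta(f)-\psi\big\|_{\Lip_b}\le C\lambda\|f\|_{\Lip_b}.
\]
\end{corollary}

\begin{proof}
Put $\psi=\int_0^\infty(\Pt_tf-\eta(f))\,\d t$. Both bounds follow by integrating the estimate of Theorem \ref{main1}. Since $\mathcal{N}_2$ is closed, letting $\lambda\to0$ shows that $\psi$ solves the equation. By density of $\Lip_b(\HH)$, we have $\Pt_tg\to\eta(g)$ for every $g\in\mathrm{L}^2(\HH,\eta)$. So the kernel of $\mathcal{N}_2$ consists of constants.
\end{proof}

\section{Singularity of the transition probabilities}\label{sec6}

We finally show that Lipschitz test functions cannot be replaced by bounded measurable ones in the mixing theorems. The proof compares the metric entropy of the noise with that of a set of initial data. Such a comparison was used in \cite{Sh} to disprove exact controllability of the Euler equations. Hypotheses \ref{H1} and \ref{H2} are not needed here.

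\begin{theorem}\label{sing}
Assume Hypothesis \ref{cases}, with $r\le5$ if $d=3$. Suppose that $\Q=0$ and
\begin{equation}\label{sparse}
\nu\{|z|>a\}=o\big(|\log a|^{d/2}\big)\qquad\text{as }a\to0.
\end{equation}
For every $t>0$ and every probability measure $\zeta$ on $\HH$, the set $\{x:\Pt_t(x,\cdot)\perp\zeta\}$ is a dense $G_\delta$ subset of $\HH$. Consequently no $\Pt_t$ is strong Feller. If $\eta$ is an invariant measure, there is a dense $G_\delta$ set of $x$ such that $\Pt_t(x,\cdot)\perp\eta$ for all $t>0$.
\end{theorem}

\begin{proof}
Fix $t,\e>0$ and $x_0\in\V$. Put $R=\|x_0\|_1+2$. By \eqref{sparse}, $\int_{|z|\le a}|z|\,\nu(\d z)\le a^{3/4}$ for small $a$. So $L(s)$ is the sum of a drift $s\bar b$ and of its jumps up to time $s$. Choose $K$ with $\PP\{\sup_{s\le t}|L(s)|>K\}\le\e$, and put $K_1=K+2t|\bar b|+2$.

\medskip\noindent
\textbf{Step 1:} \emph{A small net of noise paths.}
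Let $n=\lceil t\,\nu\{|z|>a\}/\e\rceil$. For small $a$, Markov's inequality shows that the following hold with probability at least $1-3\e$: the path $L$ is bounded by $K$ on $[0,t]$, it has at most $n$ jumps larger than $a$, and its other jumps have total size at most $a^{1/2}$.

For such a path, delete the small jumps. Round the sizes of the others to a lattice of mesh $a$, and round their times up to the next point of $a\mathbb{Z}\cup\{t\}$. The resulting path $w$ is bounded by $K_1$. It satisfies $|L-w|\le a^{1/2}+Cna$ at time $t$, and also outside a set of times of measure $na$. These paths form a finite set $\mathcal{W}_a$ with
\[
\log\#\mathcal{W}_a\le C(n+1)|\log a|=o\big(|\log a|^{1+d/2}\big).
\]
Let $c_1=1/(4r+4)$, and let $A_x$ be the union of the closed balls of radius $a^{c_1}$ centred at the points $u(t,x,w)$, $w\in\mathcal{W}_a$. By \eqref{cont}, for small $a$,
\begin{equation}\label{Ax}
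\Pt_t(x,A_x)\geq1-3\e\qquad\text{for all }x\in B_R.
\end{equation}

\medskip\noindent
\textbf{Step 2:} \emph{Separation of solutions.}
Let $\HH^N$ be the span of the modes with $|k|\le N$. We claim that there is $C_3\geq1$ such that
\begin{equation}\label{back}
\|u(t,x,w)-u(t,x',w)\|\geq e^{-C_3N^2}\|x-x'\|
\end{equation}
whenever $N\geq1$, $x,x'\in B_R$, $x-x'\in\HH^N$ and $|w|\le K_1$.

We use the Dirichlet quotient argument of \cite{BT}. The difference $\xi=u-u'$ satisfies
\[
\|\dot\xi+\mu(\mathrm{I}+\A)\xi\|\le k(s)\|\xi\|_1,\qquad k=C\sum_{y\in\{u,u'\}}\big(1+\|y\|_2+\|y\|_{\mathrm{L}^{3(r-1)}}^{r-1}\big).
\]
By \eqref{h1}, $\int_0^tk^2\,\d s\le C$. This is immediate from the Sobolev inequality if $d=2$ or $r=3$. If $d=3$ and $r=5$, Agmon's inequality gives $\|y\|_{\mathrm{L}^{12}}^4\le\|y\|_{\mathrm{L}^6}^2\|y\|_{\mathrm{L}^\infty}^2\le C\|y\|_1^3\|y\|_2$.

While $\xi\neq0$, put $q=\|\xi\|_1^2/\|\xi\|^2$ and $\rho=(\mathrm{I}+\A-q)\xi/\|\xi\|$. Then
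\[
\tfrac12\dot q\le-\mu\|\rho\|^2+k\sqrt q\,\|\rho\|\le\frac{k^2q}{4\mu},\qquad\frac{\d}{\d s}\log\|\xi\|\geq-\mu q-k\sqrt q.
\]
Since $q(0)\le1+N^2$, we get $q\le CN^2$, and \eqref{back} follows.

\medskip\noindent
\textbf{Step 3:} \emph{Counting.}
Define $a$ by $a^{c_1}=e^{-2C_3N^2}$. Let $X$ be uniformly distributed in the ball of radius $N^{-2}$ about $x_0$ in $x_0+\HH^N$. Then $X\in B_R$, and $\dim\HH^N\geq cN^d$.

Fix $y\in\HH$ and $w\in\mathcal{W}_a$. By \eqref{back}, the values of $X$ for which $\|u(t,X,w)-y\|\le a^{c_1}$ form a set of diameter at most $2e^{-C_3N^2}$. By Fubini's theorem,
\[
\E\,\zeta(A_X)\le\#\mathcal{W}_a\,\big(2N^2e^{-C_3N^2}\big)^{\dim\HH^N}\le\exp\big(o(N^{d+2})-c'N^{d+2}\big)\to0.
\]
Together with \eqref{Ax}, this shows that the set
\[
\Big\{x\in\HH:\sup_A|\Pt_t(x,A)-\zeta(A)|>1-4\e\Big\}
\]
is dense. It is open by the Feller property. Baire's theorem gives the first assertion.

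Take $\zeta=\sum_i2^{-i}\Pt_t(x_i,\cdot)$, with $(x_i)$ dense in $\HH$. If $\Pt_t$ were strong Feller, every $\Pt_t(x,\cdot)$ would be absolutely continuous with respect to $\zeta$, which contradicts the first assertion. For the last assertion, take $\zeta=\eta$ and intersect over $t\in\N$. This suffices because the total variation distance from $\Pt_t(x,\cdot)$ to $\eta$ is non-increasing in $t$.
\end{proof}

\begin{remark}
The atomic example in Remark \ref{exnoise} satisfies Hypotheses \ref{H1} and \ref{H2} as well as \eqref{sparse}. When $d=3$, so do independent components with the variance-gamma L\'evy measure $e^{-|s|}|s|^{-1}\d s$. For these noises, and $r\le5$ if $d=3$, the system mixes exponentially, yet a generic solution never approaches equilibrium in total variation.
\end{remark}

\end{document}
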